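# A Fourth-Root Law for Regularized Submodular Maximization with Quotas Announced After the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stream split into $\ell$ parts must be reduced to a summary before the quotas of the parts, each at most $k$, are known. A feasible set $S$ is then chosen from the summary. It should satisfy $f(S)-c(S)\ge (f(O)-\lambda c(O))/\rho$ for every feasible $O$, where $f$ is monotone submodular and $c$ is nonnegative modular. For every $\lambda\ge64$, we show that the best loss $\rho$ of a summary with $\mathrm{poly}(k,\ell)$ elements is $\ell^{1/4}+(\ell/\lambda)^{1/3}$, up to factors polylogarithmic in $k\ell$. In particular, the exponent is $1/4$ for weak approximation and for the problem without costs. The upper bound is a deterministic streaming algorithm with $\mathrm{poly}(k,\ell)$ memory and passes, and exponential running time. The lower bound is unconditional. With polynomially many value queries, the best loss rises to $\ell^{1/3}+(\ell/\lambda)^{1/2}$, again up to polylogarithmic factors, and one pass attains it.

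**Key words:** submodular optimization; regularized model; streaming algorithms; partition matroid; lower bounds

## 1 Introduction

A monotone submodular function $f$ can be maximized within a factor $1-1/\mathrm e$ under a cardinality or matroid constraint [1, 2]. When a modular cost $c$ is subtracted, the objective can be negative, and guarantees take the bicriteria form [3–5]

$$f(S)-c(S)\ge\rho_1f(O)-\rho_2c(O),$$

where $O$ is any feasible set. The case $\rho_2=1$ is called a weak approximation. We write such a guarantee as

$$f(S)-c(S)\ge\frac{f(O)-\lambda c(O)}{\rho},\tag{1}$$

and call $\rho$ the *loss* and $\lambda$ the *penalty*.

Gong, Meng, Yang, and Zhang [6] studied this objective on a stream divided into $\ell$ parts, with a quota $k_i$ for part $i$. Following Ref. [7], their algorithm retains candidate sets, a buffer, and samples, and builds its answer from them by postprocessing. The retention rule uses the quotas.

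Quotas are often decided later than the data are collected. Different users of a summary may want different quotas, and a source that withdraws its data has its quota set to zero. We therefore ask how good a small summary can be if it must serve every quota vector. Keeping a good solution for each part separately loses a factor of order $\ell$. Keeping one for each quota vector takes exponential space.

We determine the answer for summaries of size $\mathrm{poly}(k,\ell)$, where $k$ bounds each quota. The entries below are optimal losses up to factors polylogarithmic in $k\ell$.

| | Penalty $\lambda\ge64$ | Constant $\lambda\ge64$ | Weak approximation, or $c\equiv0$ |
|---|---|---|---|
| Unlimited queries (Theorems 1 and 2) | $\ell^{1/4}+(\ell/\lambda)^{1/3}$ | $\ell^{1/3}$ | $\ell^{1/4}$ |
| Polynomially many queries (Theorems 3 and 4) | $\ell^{1/3}+(\ell/\lambda)^{1/2}$ | $\ell^{1/2}$ | $\ell^{1/3}$ |

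The first row is the main result. It describes what limited storage alone costs. Its algorithm uses $\mathrm{poly}(k,\ell)$ memory and passes, independently of the stream length. Its lower bound holds even if the whole instance is known, and for quotas in $\{0,1\}$ it keeps its exponent for summaries of size $2^{\ell^{o(1)}}$.

The second row is attained in one pass, and shows that the first row cannot be reached efficiently. In both rows, costs with a constant penalty change the exponent. Ref. [6] closes by asking whether techniques for the problem without costs carry over to the regularized one. In our model the two problems are polynomially separated.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the summary, and Section 5 proves the matching lower bound. Section 6 treats efficient one-pass algorithms. Section 7 concludes.

## 2 Related Work

**Regularized setting.** Weak $(1-1/\mathrm e)$-approximations are known offline [3, 4]. Kazemi et al. [8] and Nikolakaki et al. [9] gave streaming algorithms for a known cardinality constraint. They compare a marginal gain with a scaled cost plus a threshold. Ref. [6] uses this rule for partition matroids, and so do we.

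**Streaming setting.** Without costs, the optimal one-pass ratio is $1/2$ for a cardinality constraint [10, 11]. For matroids, Feldman et al. [12] obtained $0.3178$. Hajiaghayi et al. [13] proved this optimal for nearly linear memory, already for partition matroids. In these results the constraint is available during the stream.

**Summary setting.** The closest earlier work concerns bipartite graphs. If the quotas are 0 or 1 and each element covers one point, our summaries are essentially the semi-matching skeletons of Konrad and Rosén [14], who achieved loss $\ell^{1/3}$ with $2\ell$ edges. Assadi et al. [15] proved a lower bound of $\ell^{1/4-o(1)}$ for nearly linear size. That special case is trivial at size $\ell^2$, so it gives no lower bound here, and we do not close its gap.

Composable coresets for coverage suffer a polynomial loss [16], but there each part is summarized in isolation. Deletion-robust summaries [17] have constant loss, but they grow with the number of deleted elements.

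**Techniques.** The reweighting in Section 4 is in the style of Clarkson [18]. The outer layer of our lower bound adapts the truncated expander construction of Balcan and Harvey [19]. Concealing an element among independent random sets goes back to Ref. [11], and Theorem 4 uses the hidden-set method of Refs. [20, 21]. The ingredients that produce the exponent $1/4$ are the overlap argument of Lemma 3 and the cluster function of Lemma 5.

## 3 Preliminary

**(1) Utility**

The function $f:2^E\to\mathbf R_{\ge0}$ is monotone and submodular with $f(\varnothing)=0$, and $c$ is nonnegative and modular. Write $f(T|S)=f(S\cup T)-f(S)$. For all sets $S,S',T,U$,

$$f(S|U)-f(S|U\cup S')\ \ge\ f(T|U)-f(T|S)-f(T|S').\tag{2}$$

Indeed, the left side equals $f(U\cup S)+f(U\cup S')-f(U)-f(U\cup S\cup S')$. Adding $T$ to the first two arguments raises their sum by at most $f(T|S)+f(T|S')$. The raised sum is at least $f(U\cup S\cup S')+f(U\cup T)$.

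**(2) Matroid**

The ground set is partitioned into $E_1,\dots,E_\ell$, some of which may be empty. A *quota vector* is a vector $(k_1,\dots,k_\ell)\in\{0,\dots,k\}^\ell$. A set $S$ is *feasible* if $|S\cap E_i|\le k_i$ for all $i$.

**(3) Problem**

The algorithm knows $k$ and $\ell$. The $n$ elements arrive in arbitrary order with their parts and costs, and $f$ may be queried on stored elements. An element or a number occupies one word. After its last pass, the algorithm holds a summary $R\subseteq E$. The quotas are then announced, and it outputs a feasible $S\subseteq R$.

It has *loss $\rho$ at penalty $\lambda$* if Formula (1) holds for every quota vector and every feasible $O\subseteq E$. A randomized algorithm needs to satisfy Formula (1) only in expectation, for each fixed quota vector. We use $\lambda=\infty$ for the problem with $c\equiv0$.

Logarithms are binary. We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,t]$, then

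$$\Pr[X\ge y]\le2^{-y/t}\quad\text{for all }y\ge6\,\mathbf EX.\tag{3}$$

## 4 Reweighted Threshold Algorithm

### 4.1 Algorithm description

Fix integers $t\ge1$ and $m\ge2t$. Let $h_i$ be the largest value $f(e)$ among elements $e\in E_i$ with $f(e)\ge2c(e)$, and let $e_i$ attain it. If there is no such element, set $h_i=0$.

A *type* is a triple $(q,w,p)$, where $q\in[k]$ and $w>0$ are integer powers of two and $p\in[\ell]$. It describes a solution that gains about $w$ from each of $p$ parts, using at most $q$ elements in each. **While working with a type, we divide $f$ and $c$ by $w$.** In these units, define a modular price and a target value by

$$b(e)=2c(e)+\frac1{16tq},\qquad V=\frac p{16m}.$$

A set $P\subseteq[\ell]$ of size $p$ is *rich* if there are sets $O_i\subseteq E_i$, $i\in P$, with

$$|O_i|\le q,\qquad b(O_i)\le\frac1{8t},\qquad f\Big(\bigcup_{i\in I}O_i\Big)\ge|I|\quad\text{for all }I\subseteq P.$$

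For a rich $P$, any set $X$, any $I\subseteq P$, and any $\theta<1$, submodularity gives

$$f(O_i|X)\le\theta\ \text{ for all }i\in I\quad\Longrightarrow\quad|I|\le\frac{f(X)}{1-\theta}.\tag{4}$$

Algorithm 1 follows a partial solution $S_P$ for every $p$-set $P$. Let $A_P=\{i\in P:|S_P\cap E_i|<q\}$. We say that $P$ *wants* $e\in E_i$ if $i\in A_P$ and $f(e|S_P)\ge b(e)$. In each round, the algorithm either stores an element that many sets want or discards many sets that are not rich. Put $\delta=1/(250tk\ell^3)$.

**Algorithm 1** Reweighted threshold algorithm for one type

Start with $R=\varnothing$, with $\mathcal P$ the family of all $p$-subsets of $[\ell]$, and with every $S_P=\varnothing$. While $\mathcal P\ne\varnothing$, perform the following round.

1. Let $\mu$ be the distribution on $\mathcal P$ proportional to $2^{-|S_P|}$.
2. In one pass, look for an element $e$ with $\mu\{P:P\text{ wants }e\}\ge\delta$. If one is found, add it to $R$ and to $S_P$ for every $P$ that wants it. Then remove from $\mathcal P$ all $P$ with $f(S_P)\ge V$, and end the round.
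3. Otherwise, mark every $P$ with $\mu\{P':|A_P\cap A_{P'}|>2V\}>k\ell\delta$.
4. Set $U=\varnothing$ and repeat the following $m$ times.
   - (a) In one pass, build sets $T_i\subseteq E_i$, starting from empty sets. Add $e\in E_i$ to $T_i$ if $f(T_i|U)<t$ and $f(e|U\cup T_i)\ge4t\,b(e)$. Part $i$ is *closed* if $f(T_i|U)<t$ at the end, and *open* otherwise.
   - (b) Mark every $P$ that wants no element of $\bigcup_iT_i$ and has more than $p/4$ closed parts in $A_P$.
   - (c) Choose $P'\in\mathcal P$ minimizing $\mathbf E_{P\sim\mu}f(S_P|U\cup S_{P'})$, and add $S_{P'}$ to $U$.
5. Remove all marked sets from $\mathcal P$.

### 4.2 Analysis

We first reduce the problem to rich sets. Put $L=\log(2k)\log(8\ell)$.

**Lemma 1** Fix a quota vector. In the original units, let $v$ be the maximum of $f(O)-64t\,c(O)$ over feasible $O$, and let $h$ be the largest $h_i$ with $k_i\ge1$ (zero if there is none). If $v>h$, then some type has a rich set $P$ with $k_i\ge q$ for all $i\in P$, and

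$$pw\ge\frac v{8L},\qquad\frac h{8\ell^2}\le w\le kh.$$

**Proof** Order a maximizer $O$ arbitrarily, and let $a(o)$ be the marginal gain of $o$ over its predecessors. Optimality gives $a(o)\ge f(o|O\setminus\{o\})\ge64t\,c(o)$, and hence $a(o)\le f(o)\le h$. Also $a(O)\ge v$, and $f(T)\ge a(T)$ for all $T\subseteq O$.

For $k_i\ge1$, let $q_i$ be the largest power of two not exceeding $k_i$. Let $O_i$ consist of the $q_i$ elements of $O\cap E_i$ with largest $a$, or all of them if there are fewer. The numbers $a_i=a(O_i)$ sum to at least $v/2$. Their maximum $a^*$ satisfies $h/(2\ell)<a^*\le kh$.

Drop the parts with $a_i<a^*/(2\ell)$, which leaves a sum of at least $v/4$. Classify the other parts by $q_i$ and by the power of two $w$ with $w\le a_i<2w$. There are at most $L$ classes, so some class $P$ has $|P|w\ge v/(8L)$. Its $w$ is in the stated range. After division by $w$, we have $c(O_i)\le1/(32t)$ for $i\in P$. Thus $b(O_i)\le1/(8t)$, and $P$ is rich. ■

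Throughout Algorithm 1,

$$f(S_P)\ge b(S_P)\ge2c(S_P).\tag{5}$$

A part with $q$ elements in $S_P$ contributes at least $1/(16t)$ to $b(S_P)$. Every $P\in\mathcal P$ has $f(S_P)<V$, so

$$|A_P|\ge p-16tV\ge p/2.\tag{6}$$

In Step 4, if $i\in A_P$ and $P$ wants no element of $T_i$, then

$$f(T_i|S_P)\le b(T_i)\le\frac{f(T_i|U)}{4t}.\tag{7}$$

**Lemma 2** A rich set is never marked.

**Proof** Let $P$ be rich, and consider a round that reaches Step 3. Every element is then wanted with probability less than $\delta$. So, except with probability at most $k\ell\delta$, a set $P'\sim\mu$ wants no element of $\bigcup_{i\in P}O_i$. For such a $P'$ and $i\in A_P\cap A_{P'}$, we have $f(O_i|S_{P'})\le b(O_i)\le1/8$. Formula (4) gives $|A_P\cap A_{P'}|\le8V/7$. Hence Step 3 does not mark $P$.

In Step 4, suppose that $P$ wants no element of $\bigcup_iT_i$, and let $i\in A_P$ be closed. Every element of $O_i\setminus T_i$ failed the threshold test, so $f(O_i|U\cup T_i)\le4t\,b(O_i)\le1/2$. Formula (7) gives $f(T_i|S_P)\le1/4$. Therefore $f(O_i|U\cup S_P)\le3/4$.

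The set $U\cup S_P$ is a union of at most $m$ sets of value below $V$. By Formula (4), at most $4mV=p/4$ parts of $A_P$ are closed. ■

The idea of the next lemma is as follows. Two unmarked sets almost never share many parts, so they must share some part fairly often. Each shared open part makes their solutions overlap in value by at least $t/2$. Solutions of value below $V$ cannot overlap that much.

**Lemma 3** If $tm^3\ge\ell$, then every round that reaches Step 3 marks sets of total probability at least $\delta$.

**Proof** Suppose not, and fix one repetition of Step 4. Call $P$ *good* if it is never marked in this round and wants no element of the current $\bigcup_iT_i$. Each element of $T_i$ has gain at least $1/(4q)$, so $|T_i|\le4tq$. Thus $P\sim\mu$ fails to be good with probability at most $5tk\ell\delta=1/(50\ell^2)$.

Let $D_P$ be the set of open parts in $A_P$ if $P$ is good, and let it be empty otherwise. By Formula (6) and Step 4(b), a good $P$ has $|D_P|\ge p/4$. Hence $\mathbf E|D_P|\ge p/5$. For independent $P,P'\sim\mu$, the Cauchy–Schwarz inequality gives

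$$\mathbf E|D_P\cap D_{P'}|=\sum_{i=1}^\ell\Pr[i\in D_P]^2\ge\frac{p^2}{25\ell}.$$

Good sets pass Step 3. So intersections larger than $2V$ contribute at most $k\ell^2\delta\le p^2/(50\ell)$ to this expectation. It follows that

$$\Pr[D_P\cap D_{P'}\ne\varnothing]\ge\frac{p^2}{100\ell V}.$$

If $i\in D_P\cap D_{P'}$, then Formulas (2) and (7) give

$$f(S_P|U)-f(S_P|U\cup S_{P'})\ge\Big(1-\frac1{2t}\Big)f(T_i|U)\ge\frac t2.$$

For all other pairs, the left side is nonnegative. By averaging over $P'$, Step 4(c) decreases $\mathbf E_{P\sim\mu}f(S_P|U)$ by at least

$$\frac{tp^2}{200\ell V}=\frac{256\,tm^2}{200\,\ell}V>\frac Vm.$$

This expectation starts below $V$ and stays nonnegative, so it cannot decrease this much $m$ times. ■

**Theorem 1** For every $\lambda\in[64,\infty]$, a deterministic streaming algorithm with $\mathrm{poly}(k,\ell)$ memory and $\mathrm{poly}(k,\ell)$ passes has loss

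$$O\Big(L\big(\ell^{1/4}+(\ell/\lambda)^{1/3}\big)\Big)$$

at penalty $\lambda$. It uses $2^{\mathrm{poly}(k,\ell)}$ time per element. The same resources give a weak $\Omega(\ell^{-1/4}/L)$-approximation.

**Proof** Take $t=\min\{\lfloor\lambda/64\rfloor,\lceil\ell^{1/4}\rceil\}$ and $m=\max\{2t,\lceil(\ell/t)^{1/3}\rceil\}$. A first pass finds and stores the elements $e_i$. Then run Algorithm 1 for each type with $h_i/(8\ell^2)\le w\le kh_i$ for some $i$. There are polynomially many such types. Once the quotas are known, output the best feasible subset of the stored elements.

By Step 2 and Lemma 3, each round multiplies $\sum_{P\in\mathcal P}2^{-|S_P|}$ by at most $1-\delta/2$. This sum starts at no more than $2^\ell$, and is at least $2^{-k\ell}$ while $\mathcal P$ is nonempty. So there are $O(k\ell/\delta)$ rounds, each with at most $m+1$ passes.

The family $\mathcal P$ need not be stored. For each round, record the element found or the successive sets $U$ and $T_i$. Given this record, $S_P$ and the status of $P$ after a round can be computed by looping over all $P'$ and recomputing their states after the previous round. The recursion has polynomial depth and uses polynomial space per level.

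Now fix a quota vector, with $v$ and $h$ as in Lemma 1. If $v=0$, the empty set suffices. If $0<v\le h$, some feasible singleton $\{e_i\}$ has $f-c\ge v/2$. Otherwise take the rich set $P$ of Lemma 1. By Lemma 2, it leaves $\mathcal P$ only by reaching its target. The set $S_P$ is feasible, and Formula (5) gives, in the original units,

$$f(S_P)-c(S_P)\ge\frac{Vw}2\ge\frac v{256mL}.$$

Since $64t\le\lambda$, the loss is at most $256mL$, as claimed. The coefficient of $c(O)$ in this bound is $64t/(256mL)\le1$. So $t=\lceil\ell^{1/4}\rceil$ gives the weak approximation. ■

## 5 Lower Bound

We build one instance with $N$ quota vectors whose good solutions are disjoint and cannot replace each other. The parts are grouped into clusters. A cluster of $2t$ parts has total value only $t\cdot\mathrm{polylog}(N\ell)$, yet it reserves value $t$ for every quota vector that uses it. An outer construction then joins the clusters.

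### 5.1 Instance description

Fix integers $\rho,N\ge1$ and a penalty $\lambda\in[1,\infty]$. The symbols $t$ and $p$ are redefined in this section. Put

$$\tau=\lceil\min\{\lambda,\rho\}\rceil,\quad\sigma=\lceil\log(4N\ell)\rceil,\quad t=8\sigma\tau,\quad W=4\sigma^2t,\quad\beta=2\sigma W,$$

$$p=32\rho\sigma^3,\quad\alpha=pt=4\rho\beta,\quad s=8\rho,\quad d=12sp/\sigma.$$

There are $pd$ clusters, each with $2t$ parts indexed by $[t]\times\{0,1\}$. We assume

$$\ell\ge2^{21}\rho^3\tau\sigma^6.\tag{8}$$

This implies $2tpd\le\ell$. Any remaining parts are empty.

**Lemma 4** There are $t$-sets $H_1,\dots,H_N\subseteq[t]\times\{0,1\}$ and $p$-sets of clusters $P_1,\dots,P_N$ with the following properties.

(a) For any $\sigma$ distinct indices $j$, the sets $H_j$ have fewer than $\sigma$ common points.

(b) If $J\subseteq[N]$ and $|J|\le2s$, then $\mathrm{ex}(J):=p|J|-|\bigcup_{j\in J}P_j|\le\sigma|J|$.

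**Proof** Let each $H_j$ take one point of each pair $\{y\}\times\{0,1\}$, uniformly and independently. Then (a) fails with probability at most $N^\sigma(2t)^\sigma2^{-\sigma^2}<1$.

Divide the clusters into $p$ classes of size $d$, and let each $P_j$ take one cluster of each class, uniformly and independently. For $|J|=r\le2s$, the number $\mathrm{ex}(J)$ counts the choices that repeat an earlier one. It is stochastically dominated by a binomial variable with $rp$ trials and success probability $r/d$, whose mean is at most $\sigma r/6$. By Formula (3), (b) fails with probability at most $\sum_{r\ge1}N^r2^{-\sigma r}<1$. ■

**One cluster.** Give each part $x$ its own copy $\Omega_x$ of $[t]^N$, with the uniform measure $\nu$ of total mass $t$. Let $C_{x,j}\subseteq\Omega_x$ consist of the points whose $j$th coordinate is 1. Then

$$\nu(C_{x,j})=1,\qquad\nu(C_{x,j}\cap C_{x,j'})=1/t\quad(j\ne j').\tag{9}$$

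Define

$$C_j=\bigcup_{x\in H_j}C_{x,j},\qquad F_j=\bigcup_{x\in H_j}(\Omega_x\setminus C_{x,j}),\qquad D(Y)=\sum_{j=1}^N\max\{0,\,t-\nu(Y\setminus F_j)\}.$$

Call $Y\subseteq\bigcup_x\Omega_x$ *large* if $\nu(Y)\ge2\sigma t$, and set

$$g(Y)=\begin{cases}\min\{\sigma\nu(Y),\,W-D(Y)\},&\text{if }Y\text{ is large};\\ \sigma\nu(Y),&\text{otherwise}.\end{cases}$$

**All clusters.** Take a disjoint copy of this space for each cluster, and let $G$ be the sum of the copies of $g$. Let $\hat F_j$ and $\hat C_j$ be the unions of the copies of $F_j$ and $C_j$ in the clusters of $P_j$. Define

$$\Phi(J,Y)=G\Big(Y\cup\bigcup_{j\in J}\hat F_j\Big)+\sum_{j\in J}\big(\beta-G(\hat F_j)\big),\qquad\varphi(Y)=\min\Big\{\alpha,\ \min_{|J|\le s}\Phi(J,Y)\Big\}.$$

**Elements.** There is an element $(a,x,j)$ for every $j\in[N]$, $a\in P_j$, and $x\in H_j$. It lies in part $x$ of cluster $a$ and covers that cluster's copy of $C_{x,j}$. Let $f(S)$ be the value of $\varphi$ on the set covered by $S$. Every element costs $1/(8\tau)$ if $\lambda\le\rho$, and costs zero otherwise.

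Let $O_j$ be the set of elements with last coordinate $j$. These sets have size $\alpha$ and partition $E$. The $j$th quota vector is 1 on the $\alpha$ parts that meet $O_j$, and 0 elsewhere.

### 5.2 Analysis

**Lemma 5** The function $g$ is monotone and submodular, and $0\le g(Y)\le\min\{W,\sigma\nu(Y)\}$. Moreover, $g(C_j|F_j)\ge t$ for every $j$.

**Proof** If $Y$ is large, then fewer than $\sigma$ terms of $D(Y)$ are positive. Otherwise, more than $2\sigma t-\sigma t=\sigma t$ of the mass of $Y$ would lie in the intersection of $\sigma$ sets $F_j$. That mass meets more than $\sigma$ spaces $\Omega_x$, contrary to Lemma 4(a).

Every term of $D$ is nonincreasing. So for large $Y$ and $Y'\supseteq Y$,

$$D(Y)\le\sigma t,\qquad D(Y)-D(Y')\le\sigma\nu(Y'\setminus Y).\tag{10}$$

Put $u=\sigma\nu$ and $v=W-D$. The function $v$ is monotone and submodular, since it is a constant plus $\sum_j\min\{t,\nu(Y\setminus F_j)\}$. If $Y$ is large and $\nu(Y)\le2\sigma t+2$, then $u(Y)\le3\sigma^2t\le W-\sigma t\le v(Y)$. Thus $g=u$ on all sets of mass at most $2\sigma t+2$.

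It suffices to check monotonicity and submodularity when one or two points are added to a set $Y$. Each point has mass at most 1. If $Y$ is not large, then $g=u$ on all the sets involved, and there is nothing to prove.

If $Y$ is large, then $g=\min\{u,v\}$ on its supersets, so $g$ is monotone there. By Formula (10), $u-v$ is also monotone there, which makes the minimum submodular [22]. The only case to check is $g(A)=u(A)$ and $g(B)=v(B)$, where

$$u(A)+v(B)=u(A\cap B)+u(A\cup B)-u(B)+v(B)\ge u(A\cap B)+v(A\cup B).$$

The bounds on $g$ follow from its definition and monotonicity. Finally, $\nu(F_j)=t(t-1)\ge4\sigma t$, so $g=v$ on the supersets of $F_j$. Adding $C_j$ to $F_j$ lowers the $j$th term of $D$ from $t$ to 0 and raises no other term. ■

**Lemma 6** The function $f$ is monotone and submodular, and $f(\varnothing)=0$.

**Proof** Consider a cluster that belongs to $r\ge1$ of the sets $P_j$, $j\in J$. The sum of the corresponding values $g(F_j)$ exceeds the value of their union by at most $(r-1)W$. So for $|J|\le2s$, Lemma 4(b) gives

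$$\Phi(J,Y)\ge\beta|J|-W\,\mathrm{ex}(J)\ge\beta|J|/2.$$

Hence $\varphi(\varnothing)=0$. The right side is at least $\alpha$ when $|J|>s$, so $\Phi(J,Y)\ge\varphi(Y)$ for all $|J|\le2s$. Clearly $\varphi$ is monotone.

Take sets $Y$ and $Y'$. If either has value $\alpha$, the submodular inequality follows from monotonicity and $\varphi\le\alpha$. Otherwise let $J$ and $J'$ attain their minima. Since $G$ is monotone and submodular,

$$\Phi(J,Y)+\Phi(J',Y')\ge\Phi(J\cup J',Y\cup Y')+\Phi(J\cap J',Y\cap Y')\ge\varphi(Y\cup Y')+\varphi(Y\cap Y').$$

Applying a monotone submodular function to the covered set preserves both properties. ■

**Lemma 7** For every $j$, we have $f(O_j)=\alpha$. Every $S$ that is feasible for the $j$th quota vector satisfies

$$f(S)\le\beta+\sigma|S\cap O_j|+\frac{|S|}{8\tau}.$$

**Proof** Fix $J$ with $|J|\le s$. We bound $\Phi(J,\hat C_j)-\beta|J|$ cluster by cluster. Suppose that a cluster belongs to $r$ of the sets $P_{j'}$ with $j'\in J\cup\{j\}$.

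- If the cluster is outside $P_j$, it contributes at least $-W\max\{r-1,0\}$, as in Lemma 6.
- If the cluster is in $P_j$, the $r-1$ indices other than $j$ subtract at most $(r-1)W$. What remains is at least $g(C_j|F_j)$ if $j\in J$, and at least $g(C_j)$ otherwise. Both are at least $t$ by Lemma 5.

Therefore

$$\Phi(J,\hat C_j)\ge\beta|J|+pt-W\,\mathrm{ex}(J\cup\{j\}).$$

The excess is zero if $J=\varnothing$, and is at most $\sigma(|J|+1)\le2\sigma|J|$ otherwise. Since $\beta=2\sigma W$, the right side is at least $\alpha$. So $f(O_j)=\alpha$.

Let $Y$ be the set covered by a feasible $S$. By Lemma 5,

$$f(S)\le\Phi(\{j\},Y)=\beta+G(Y|\hat F_j)\le\beta+\sigma\nu(Y\setminus\hat F_j).$$

By Formula (9), an element of $S$ covers mass 1 outside $\hat F_j$ if it is in $O_j$, and mass $1/t$ otherwise. Finally, $\sigma/t=1/(8\tau)$. ■

**Theorem 2** Under Formula (8), there is an instance with $n\le N\ell$ elements on which every algorithm with loss $\rho$ at penalty $\lambda$ has

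$$\mathbf E|R|\ge\frac n{2\rho\sigma}\ge N.$$

This holds for quotas in $\{0,1\}$, even if the algorithm is randomized and knows the entire instance. Consequently, for every $\lambda\in[1,\infty]$, summaries of fewer than $N$ elements have worst-case loss

$$\Omega\left(\frac{\ell^{1/4}+(\ell/\lambda)^{1/3}}{\log^2(2N\ell)}\right).$$

**Proof** Fix the $j$th quota vector. With either choice of costs, $f(O_j)-\lambda c(O_j)\ge7\alpha/8$. If $\lambda\le\rho$, the last term in Lemma 7 equals $c(S)$. Otherwise $\tau=\rho$, and that term is at most $\alpha/(8\rho)$. Since $\beta=\alpha/(4\rho)$, every feasible $S\subseteq R$ satisfies

$$f(S)-c(S)\le\frac{3\alpha}{8\rho}+\sigma|R\cap O_j|.$$

Formula (1) therefore requires $\mathbf E|R\cap O_j|\ge\alpha/(2\rho\sigma)\ge1$. Sum over $j$ and use $n=N\alpha$.

For the last claim, round the loss up to an integer $\rho$. Formula (8) must then fail, and $\tau\le\min\{2\lambda,\rho\}$. ■

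The case $\lambda=\infty$ has no costs, so it also shows that the weak approximation in Theorem 1 is optimal up to polylogarithmic factors.

## 6 One-Pass Algorithm

### 6.1 Algorithm description

We return to the notation of Section 4, including the units of a type. Now take

$$t=\min\{\lfloor\lambda/64\rfloor,\lceil\ell^{1/3}\rceil\},\qquad m=\max\{2t,\lceil(\ell/t)^{1/2}\rceil\},\qquad z=\lceil\ell/m\rceil\le mt.$$

Each type has common bins $U_1,\dots,U_z$. For each part $i$, it also has a private bin $T_i$ and a credit $\gamma_i$. Bins start empty and credits start at zero.

**Algorithm 2** Common and private bins

When $e\in E_i$ arrives, update $h_i$ and $e_i$, and do the following for each type.

1. If $h_i\ge Vw$ in the original units, delete the data of part $i$ from this type and skip Steps 2 and 3.
2. If $f(T_i)<2V$ and $f(e|T_i)\ge4t\,b(e)$, add $e$ to $T_i$.
3. For $j=1,\dots,z$: if $\gamma_i<V$ and $f(e|U_j)\ge4t\,b(e)$, add $f(e|U_j)$ to $\gamma_i$ and then add $e$ to $U_j$.

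*Postprocessing.* For each type, start from $S=\varnothing$ and scan its stored elements. Add $e\in E_i$ if $k_i\ge q$, $|S\cap E_i|<q$, and $f(e|S)\ge b(e)$. Return the best of these sets, the feasible singletons $\{e_i\}$, and $\varnothing$.

### 6.2 Analysis

**Theorem 3** For every $\lambda\in[64,\infty]$, Algorithm 2 makes one pass and uses $\mathrm{poly}(k,\ell)$ memory, time per element, and postprocessing time. Its loss at penalty $\lambda$ is $O\big(L(\ell^{1/3}+(\ell/\lambda)^{1/2})\big)$.

**Proof** Part $i$ can hold elements only in types with $h_i/\ell<w\le4kh_i$. Only these polynomially many types need to be updated. In each of them the part holds $O(k\ell)$ elements, because every insertion gains at least $1/(4q)$.

As in Theorem 1, it suffices to obtain $f-c\ge Vw/2$ for the type and rich set $P$ of Lemma 1. If $h_i\ge Vw$ for some $i\in P$, then $\{e_i\}$ does so. Otherwise no data of a part in $P$ are deleted. Formula (5) holds for the set $S$ built for this type, so it suffices to show $f(S)\ge V$.

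Suppose that $f(S)<V$, and let $A=\{i\in P:|S\cap E_i|<q\}$. As in Formula (6), $|A|\ge p/2$. Every element $e$ stored in this type from a part of $A$ has $f(e|S)\le b(e)$.

• **Case $V\le t$.** For $i\in A$, we have $f(T_i|S)\le f(T_i)/(4t)$, and hence $f(T_i)\le4V/3<2V$. So Step 2 rejected elements of $O_i$ only by the threshold test, and $f(O_i|T_i)\le1/2$. Therefore $f(O_i|S)\le1/2+V/(3t)\le5/6$. Formula (4) gives $|A|\le6V<p/2$, a contradiction.

• **Case $V>t$.** Every inserted element has value below $V$, so each part earns credit below $2V$. Let $\bar U_j$ contain all elements ever put in $U_j$. Submodularity gives $\sum_jf(\bar U_j)\le2\ell V$, so some $j$ has $f(\bar U_j)\le2mV=p/8$.

Each $i\in A$ with $\gamma_i<V$ has $f(O_i|\bar U_j)\le1/2$. By Formula (4), there are at most $p/4$ such parts. Thus at least $p/4$ parts of $A$ have credit at least $V$.

In some bin, the elements $Y$ from parts of $A$ therefore earned total credit $y\ge pV/(4z)$. They were never deleted, so $f(Y)\ge y$. Also $f(Y|S)\le b(Y)\le y/4$. Since $p>16mt\ge16z$, we get $f(S)\ge3y/4>3V$, a contradiction. ■

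**Theorem 4** Let $\lambda\in[1,\infty]$, and let $N,Q\ge1$ be integers. Suppose that, on every instance with at most $N\ell$ elements, a randomized algorithm keeps at most $N$ elements and makes at most $Q$ value queries before the quotas are announced. Even with random access to $E$ and quotas in $\{0,1\}$, its loss at penalty $\lambda$ is

$$\Omega\left(\frac{\ell^{1/3}+(\ell/\lambda)^{1/2}}{\log^{1/2}(2Q\ell)}\right).$$

**Proof** Round the loss up to an integer $\rho$, and choose $\tau$ and the costs as in Section 5.1. In this proof, put

$$\sigma=\lceil\log(4Q\ell)\rceil,\quad t=8\tau,\quad\beta=\sigma t,\quad p=4\rho\beta,\quad d=48\rho.$$

It suffices to derive a contradiction from $\ell\ge pd=1536\rho^2\tau\sigma$.

Use $p$ classes of $d$ parts. Part $x$ has $N$ elements, covering the sets $C_{x,1},\dots,C_{x,N}\subseteq\Omega_x$ of Formula (9). Form $P$ by choosing one part from each class, and choose $j_x\in[N]$ for each $x\in P$. All choices are uniform and independent. The quotas are 1 on $P$ and 0 elsewhere. Let $F=\bigcup_{x\in P}(\Omega_x\setminus C_{x,j_x})$. If $S$ covers $Y$, define

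$$f(S)=\min\big\{p,\ \nu(Y\setminus F)+\min\{\beta,\nu(Y\cap F)\}\big\},\qquad f_0(S)=\min\{p,\nu(Y)\}.$$

Both functions are monotone and submodular. The set $O$ of the elements $(x,j_x)$ is feasible, and $f(O)-\lambda c(O)\ge7p/8$.

Fix $S$, and let $X=\sum_{x\in P}\nu(Y\cap\Omega_x)$, which has mean $\nu(Y)/d$. If $f(S)\ne f_0(S)$, then $X>y:=\max\{\beta,\nu(Y)-p\}$. We have $y\ge6\,\mathbf EX$: for $\nu(Y)\le2p$ this follows from $\beta=12p/d$, and otherwise from $y\ge\nu(Y)/2$. By Formula (3), the two values differ with probability at most $2^{-\sigma}$.

Run the algorithm on $f_0$. Its queries and its summary $R_0$ are independent of our choices, so $\mathbf E|R_0\cap O|\le1/d$. Except with probability $Q2^{-\sigma}\le1/(4\ell)$, the run on $f$ with the same random bits keeps the same summary.

Every feasible $S$ has $f(S)\le\beta+|S\cap O|+|S|/t$. The last term equals $c(S)$ or is at most $p/(8\rho)$. Since $f\le p$, the output satisfies

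$$\mathbf E[f(S)-c(S)]\le\beta+\frac1d+\frac p{8\rho}+\frac p{4\ell}\le2\beta+\frac p{8\rho}=\frac{5p}{8\rho}.$$

This contradicts Formula (1). ■

## 7 Conclusion

When the quotas are announced after the stream and $\lambda\ge64$, the optimal loss of a polynomial-size summary is $\ell^{1/4}+(\ell/\lambda)^{1/3}$, up to polylogarithmic factors. With polynomially many queries it is $\ell^{1/3}+(\ell/\lambda)^{1/2}$ in the same sense, and one pass suffices.

Three questions remain. Algorithm 1 uses many passes, so the optimal loss for a single pass with unlimited queries is only located between these two bounds. Our algorithms do not cover penalties below 64, including the penalty 2 of Ref. [6]. Finally, the hard instances use general monotone submodular functions, and coverage functions may admit better summaries.
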